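# Exponential bounds on mixed algorithms for online bin stretching

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to randomize an online algorithm is to draw one of $k$ deterministic algorithms before the input starts. Lhomme, Catusse and Brauner used such a mixture, with $k=2$, to obtain a stretching factor of $5/4$ for online bin stretching with two bins. They also gave games in which no finite or countable mixture comes close to the randomized optimum.

This paper asks how many deterministic algorithms must be mixed in bin stretching itself, and answers the question for two bins. The best mixture of $k$ algorithms has stretching factor $7/6+2^{-\Theta(k)}$. If the $k$ algorithms must be equally likely, the best factor is $7/6+\Theta(1/k)$. A countable mixture attains $7/6$, and no finite mixture does.

## 1 Online bin stretching

In online bin stretching, due to Azar and Regev [2], items of positive size arrive one at a time. Each must be assigned irrevocably to one of $m$ bins, and the sequence is promised to fit into $m$ bins of size 1. The *stretching factor* of an algorithm is the supremum, over all such sequences, of the expected load of its fullest bin. In scheduling terms, this is online makespan minimization on identical machines with a known optimum.

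For two bins, the best deterministic factor is $4/3$ [2, 5]. Gabay, Brauner and Kotov [4] proved a lower bound of $7/6$ for randomized algorithms. Lhomme, Catusse and Brauner [8] then considered the class $\mathcal M_k$ of distributions over $k$ deterministic algorithms. Their computer searches place the best factor in $\mathcal M_2$ between $29/24$ and $5/4$. Their convergence results [8, 9] concern the discretization of item sizes, and give no information on the effect of increasing $k$.

We determine the order of this effect. Section 2 states the result. Section 3 gives a general method for turning algorithms with few random choices into mixtures. Section 4 proves the lower bounds and applies the method to a suitable algorithm, which is constructed in Appendix A. No proof relies on a computer search.

## 2 Mixed algorithms

### 2.1 Motivation

Algorithms that use a bounded amount of randomness are called *barely random* [11], and were developed for makespan scheduling by Seiden [12]. Trade-offs between randomness and performance are known for metrical task systems [3] and for search on a line [7]. For the latter problem, Krizanc shows that $b$ fair bits leave a gap of $\Theta(2^{-b})$ to the optimum. Both trade-offs concern equally likely algorithms. Albers and Hellwig [1] also maintain several schedules, but pay for the best one rather than the average.

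The class $\mathcal M_k$ allows arbitrary probabilities, and the search of [8] treats the probability as a parameter. Section 4.4 of that paper shows that, in general games, even countable mixtures can stay far from the randomized value. It is therefore unclear whether extending the search to larger $k$ could reach an optimal bin stretching algorithm, or how quickly it could approach one.

### 2.2 Framework and main result

The adversary is oblivious: the instance is fixed independently of the random choices. For two bins, let $v_k$ be the infimum of the stretching factors in $\mathcal M_k$. Let $v_k^{\rm unif}$ be the same infimum over uniform distributions on lists of $k$ deterministic algorithms, with repetitions allowed.

**Theorem 2.1.** *For two bins and every $k\ge1$,*
$$\frac76+\frac{4^{-k}}{384}\;\le\; v_k\;\le\;\frac76+\Big(\frac{17}{18}\Big)^k,
\qquad
\frac76+\frac1{96k}\;\le\; v_k^{\rm unif}\;\le\;\frac76+\frac{17}{k}.$$
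*Moreover, a countable mixture with probabilities $\frac1{18}\left(\frac{17}{18}\right)^{j-1}$, $j\ge1$, has stretching factor exactly $7/6$.*

Coming within $\epsilon$ of the optimum thus takes $\Theta(\log(1/\epsilon))$ algorithms with well-chosen probabilities, but $\Theta(1/\epsilon)$ equally likely ones.

## 3 Constructing mixtures from algorithms of bounded width

This section applies to any online minimization problem. A *random choice* of an algorithm has finitely many outcomes. Their probabilities are positive real numbers, which may depend on the requests received and on earlier outcomes. An *execution* on an instance is specified by the outcomes obtained.

**Definition 3.1.** An algorithm has *width* at most $W$ if, in every execution, the product of the numbers of outcomes of its random choices is at most $W$.

For example, an algorithm that tosses three biased coins has width at most 8. It need not be a finite mixture, because the biases may vary continuously with the input.

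**Theorem 3.2.** *Let $A$ have width at most $W\ge2$ and worst-case expected cost $v$. Suppose that the costs of any two solutions of the same instance differ by at most 1. Then:*

1. *There are deterministic algorithms $A_1,A_2,\dots$ whose mixture with probabilities $\frac1W(1-\frac1W)^{j-1}$ has the same output distribution as $A$ on every instance.*
2. *Some algorithm in $\mathcal M_k$ has worst-case expected cost at most $v+(1-1/W)^k$.*
3. *Some uniform mixture of $k$ algorithms has worst-case expected cost at most $v+(W-1)/k$.*

*Proof.* We describe algorithms by probability flows, as in [13] and [8, Section 3]. To each request prefix and each partial execution on it, associate the probability of that partial execution. This flow $P$ starts at 1, is unchanged by the arrival of a request, and splits among the outcomes of each random choice. Conversely, any nonnegative flow supported on these partial executions defines an algorithm of width at most $W$.

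Let $A_1$ select the first most likely outcome of every random choice, and let $P_1$ be its $0/1$ flow. By the definition of width, $P\ge P_1/W$. Hence
$$P'=\frac{P-P_1/W}{1-1/W}$$
is again the flow of an algorithm of width at most $W$. Repeating this step $k$ times gives
$$P=\sum_{j=1}^k\frac1W\Big(1-\frac1W\Big)^{j-1}P_j+\Big(1-\frac1W\Big)^kP^{(k)},$$
where $P_j$ is the flow of a deterministic algorithm $A_j$ and $P^{(k)}$ is a flow. Letting $k$ tend to infinity proves the first claim. Replacing $P^{(k)}$ by $P_1$ proves the second.

For the third claim, start $k$ deterministic algorithms together. When $N$ of them reach a random choice with probabilities $p_1,\dots,p_n$, send $\lfloor Np_i\rfloor$ of them to outcome $i$, in order of their indices. At most $n-1$ remain. These drop out and follow an arbitrary fixed rule. Each algorithm can compute this allocation online.

On a fixed instance, the executions form a tree. It has at most $W$ leaves, since choosing outcomes uniformly would reach each leaf with probability at least $1/W$. The sum of $n-1$ over its internal nodes is therefore at most $W-1$, which bounds the number of dropouts. An execution of probability $p$ is followed by at most $kp$ algorithms. The two output distributions are thus at total variation distance at most $(W-1)/k$. ∎

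*Remark.* Geometric weights are also used to represent many distributions simultaneously in minimum-entropy coupling [10]. Here the representation must in addition respect the order in which requests are revealed.

## 4 Bounds on mixed algorithms for online bin stretching

From now on there are two bins, and **all sizes are multiplied by 3**. The *excess* of a final packing is its largest load minus 3. A stretching factor of $7/6+\epsilon/3$ corresponds to a worst-case expected excess of $1/2+\epsilon$.

### 4.1 Lower bounds on the class $\mathcal M_k$

Two equal items, slightly larger than 1, force an almost optimal algorithm to use a very precise probability.

**Property 4.1.** *Let $\epsilon\ge0$ and $0<\gamma\le1/4$. Suppose that an algorithm has expected excess at most $1/2+\epsilon$ on every instance. If it separates two initial items of size $1+\gamma$ with probability $1/2-\delta$, then*
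$$|\delta-\gamma|\le4\gamma^2+2\epsilon.$$

*Proof.* Put $y=1+\gamma$ and $z=1/2-\gamma$, so that $2y+2z=3$. The following instances are feasible:
$$I_1=(y,y,3-y,3-y),\qquad I_2=(y,y,z,3),\qquad I_3=(y,y,z,3-z,2z).$$
All their packings have nonnegative excess.

If the first two items share a bin, the excess on $I_1$ is at least $\min(y,3-2y)=1-2\gamma$. Hence $(1/2+\delta)(1-2\gamma)\le1/2+\epsilon$, which gives
$$\delta\le\frac{\gamma+\epsilon}{1-2\gamma}\le\gamma+4\gamma^2+2\epsilon.$$

Now consider the packing of the common prefix $(y,y,z)$ of $I_2$ and $I_3$.

- If the first two items are separated, the excesses on $I_2$ and $I_3$ are at least $y$ and $y-z$.
- If they share a bin and $z$ is in the other, the excess on $I_2$ is at least $z$.
- If all three share a bin, its load is $3-z$. On $I_3$, two of the amounts $3-z$, $3-z$, $2z$ share a bin, so the excess is at least $z$.

Adding the two expected excesses gives
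$$\Big(\frac12-\delta\Big)\Big(\frac32+3\gamma\Big)+\Big(\frac12+\delta\Big)\Big(\frac12-\gamma\Big)\le1+2\epsilon.$$
Thus $\delta\ge(\gamma-2\epsilon)/(1+4\gamma)\ge\gamma-4\gamma^2-2\epsilon$. ∎

*Proof of the lower bounds in Theorem 2.1.* Consider a mixture with probabilities $\alpha_1,\dots,\alpha_k$ and stretching factor at most $7/6+\epsilon/3$, where $\epsilon\ge0$. Whatever $\gamma$ is, the number $\delta$ belongs to
$$D=\Big\{\tfrac12-\sum_{j\in J}\alpha_j:\ J\subseteq\{1,\dots,k\}\Big\}.$$
Complementing $J$ changes the sign, so $D$ has at most $2^{k-1}$ positive elements.

Let $\Gamma=2^{-k}/16$. The set $D$ cuts $[0,\Gamma]$ into at most $2^k$ intervals. Take for $\gamma$ the midpoint of a longest one. Its distance to $D$ is at least $2^{-k}\Gamma/2=8\Gamma^2$. Property 4.1 gives $8\Gamma^2\le4\Gamma^2+2\epsilon$, that is, $\epsilon\ge4^{-k}/128$.

For a uniform mixture, every element of $D$ is a multiple of $1/(2k)$. Taking $\gamma=1/(8k)$ gives $\gamma\le4\gamma^2+2\epsilon\le\gamma/2+2\epsilon$, so $\epsilon\ge1/(32k)$. ∎

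### 4.2 An optimal algorithm of bounded width

Property 4.1 shows that an optimal algorithm needs infinitely many different probabilities. It needs only a few of them on each instance, however long that instance is.

**Theorem 4.2.** *For two bins, there is an algorithm of width at most 18 with stretching factor $7/6$.*

Appendix A contains the proof. In the original units, the largest loads of two packings of the same instance differ by at most 1. Theorem 3.2 with $W=18$ therefore gives both upper bounds of Theorem 2.1 and the countable mixture. The factor of that mixture is exactly $7/6$, since no randomized algorithm for two bins does better [4].

*Remark.* With at most $b$ fair bits, the best factor is $v^{\rm unif}_{2^b}=7/6+\Theta(2^{-b})$. On the other hand, a discrete distribution of entropy $H$ can be sampled with at most $H+2$ fair bits in expectation [6]. The geometric distribution of Theorem 2.1 has entropy below 6. Fewer than 8 fair bits *in expectation*, all drawn before the first item, thus suffice to attain $7/6$.

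## 5 Conclusion and perspectives

For two bins, the classes $\mathcal M_k$ approach the randomized optimum exponentially fast and never reach it. Unequal probabilities are essential to this rate. A search restricted to uniform mixtures, although it has more symmetry, needs exponentially more algorithms for the same precision.

Several questions remain. The bases $1/4$ and $17/18$ do not match, and we do not know whether $(v_k-7/6)^{1/k}$ converges. Our bounds are asymptotic in nature and do not improve those of [8] on $v_2$. Finally, does an optimal algorithm of bounded width exist for each fixed $m\ge3$? By Theorem 3.2, this would give exponential convergence there as well.

## A Proof of Theorem 4.2

**Notations for the proof.** Sizes are still multiplied by 3, so the goal is an expected excess of at most $1/2$.

- Fix a feasible packing of the instance, whose bins we call *offline bins*. Appending items cannot decrease the excess, so we assume that both offline bins end with load exactly 3. The excess is then the distance between 3 and the final load of either bin of the algorithm.
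- To *close* a bin is to put nothing more into it. Closing a bin of load $L$ gives excess $|L-3|$.
- The *critical item* is the first item that brings the total size to at least 3. Its size is $b$, and $u=3-b$.
- A *state* is a prefix of total size $t<3$, together with the distribution of its packings. We put $g=3-t$. The random variable $x$ is the load of the *light* bin, and $t-x\ge x$ is the load of the *heavy* bin.
- $x^*$ is the largest light load among all possible packings of the prefix. Every subset of the prefix has total size at most $x^*$ or at least $t-x^*$.

If the critical item arrives next, then $0\le u\le t$. By placing it and closing a bin, an execution can obtain any of the excesses
$$|x-u|,\qquad |x-(t-u)|,\qquad g+x.\tag{1}$$

A state is *safe* if, for every critical item that may arrive next, the packings can be continued online, without random choices, with expected excess at most $1/2$.

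**Proof idea.** It suffices to keep the state safe until the critical item arrives. Step 1 shows that a state is safe when $x^*-1/2\le\mathbb Ex\le1/2$. The algorithm follows one of three deterministic rules that together maintain these inequalities. When $\mathbb Ex$ is about to pass $1/2$, a biased coin makes it exactly $1/2$, and the light bins receive nothing more before the critical item (Steps 2, 3 and 5). Two kinds of prefixes need separate treatment (Steps 4 and 6). The second kind includes the prefixes of Property 4.1.

### Step 1. Safe states

The first property uses the familiar rule of filling a bin until its load enters a target interval, as in [5].

**Property A.1.** *Let $e\ge0$. Suppose that, counting only items already placed, one offline bin holds at least $3-2e$ and the other at least $n$. Then a packing with loads at most $n+e$ and $3+e$ can be continued online with excess at most $e$.*

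*Proof.* Put items of size at most $2e$ into the second bin, and larger items into the first. Close the second bin as soon as its load is at least $3-e$. Its load is then at most $3+e$. If it is never closed, the first bin receives only items larger than $2e$. These all belong to the second offline bin, so they total at most $3-n$. ∎

**Property A.2.** *Suppose that $|x-\bar x|\le e$ in every execution, where $\bar x=\mathbb Ex$. If the fictitious* mean packing *with loads $(\bar x,t-\bar x)$ can be continued with excess at most $e$, then copying its decisions gives expected excess at most $e$.*

*Proof.* Let the first bin of the mean packing end with load $3+\eta$, where $|\eta|\le e$. The expected excess is $\mathbb E|\eta+x-\bar x|$. This is convex in $\eta$ and equals $e$ at $\eta=\pm e$. ∎

**Property A.3.** *A state with $x^*-1/2\le\mathbb Ex\le1/2$ is safe.*

*Proof.* Every light load lies within $1/2$ of $\bar x=\mathbb Ex$. It therefore suffices to continue the mean packing with excess at most $1/2$. If $\min(u,t-u)\le\bar x+1/2$, use (1).

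Otherwise $u<t-x^*$. The earlier items in the offline bin of $b$ total at most $u$, hence at most $x^*$. Put $b$ into the light bin. If $u\le1$, Property A.1 applies with $e=1/2$ and $n=t-x^*$.

Suppose that $u>1$. Let $U=u-\bar x>1/2$ be the free space, up to 3, in the bin containing $b$. Let $V=g+\bar x>0$ be the free space in the other bin. From $t-u>\bar x+1/2$ we get $u+V<5/2$. The future items in the offline bin of $b$ total at most $u\le U+1/2$. The other future items total at most $g+x^*\le V+1/2$.

Close a bin whenever its free space is in $[-1/2,1/2]$. We may thus assume that $1/2<V<3/2$, and hence $u<2$. We succeed in the following situation:

> $(*)$ Both free spaces are in $(1/2,3/2]$, and no future item exceeds the larger one by more than $1/2$.

Indeed, put items of size at most 1 into the bin with less free space. They cannot skip the closing interval. An item larger than 1 allows the other bin to be closed.

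If $U\le3/2$, then $(*)$ holds. Otherwise $u>3/2$. As long as the current value of $U$ exceeds $3/2$, treat the next item $z$ as follows.

- If $|z-V|\le1/2$, put it into the bin without $b$ and close that bin.
- If $z<V-1/2$, put it with $b$. Since $z<2-u$, the new value of $U$ exceeds $u-1/2$. If this value is at most $3/2$, then $(*)$ holds.
- If $z>V+1/2$, it belongs to the offline bin of $b$, and $1<z\le u$. Put it with $b$. The new value of $U$ is in $(-1/2,1)$, and every later item is at most $\max(u-z,V+1/2)=V+1/2$. Either the bin is closed or $(*)$ holds. ∎

### Step 2. Frozen states

A state is *frozen* if $\mathbb Ex=1/2$, if $\mathbb P(x=0)\ge1/3$, and if either $t\le2$ or
$$\mathbb E\min(x,g)\ge g/2.\tag{2}$$
When $t>2$ and $\mathbb Ex=1/2$, condition (2) is equivalent to
$$\mathbb E(x-g)^+\le\tfrac13(t/2-g).\tag{3}$$
Since $x\le t/2$, it holds in particular if $\mathbb P(x>g)\le1/3$.

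**Property A.4.** *A frozen state is safe. It remains frozen if every execution puts the next non-critical item into its heavy bin.*

*Proof.* The ratio $\mathbb E\min(x,r)/r$ is nonincreasing in $r>0$. If $t\le2$, then $x\le1$, and the ratio equals $1/2$ at $r=1$. This proves the second claim.

For $t\le2$, safety follows from Property A.3. For $t>2$, let $r=\min(u,t-u)$. By (1), we can obtain an expected excess of at most
$$F(r)=\mathbb E|x-r|-\tfrac13(r-g)^+.$$
This function is convex on $[0,g]$ and on $[g,t/2]$. At the endpoints,
$$F(0)=\tfrac12,\qquad F(g)=\tfrac12+g-2\,\mathbb E\min(x,g)\le\tfrac12,\qquad F(t/2)=\tfrac{t+g}3-\tfrac12=\tfrac12.\qquad∎$$

Once the state is frozen, the algorithm follows Property A.4 and makes no further random choice.

**Property A.5.** *Consider three executions of probability $1/3$, with light loads $0,x_1,x_2$. A non-critical item arrives. For $i=1,2$, execution $i$ can either* stay, *by putting the item into its heavy bin, or* move *to a light load $y_i\ge x_i$. Suppose that $x_1+x_2\le3/2\le y_1+y_2$ and that*

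- *(F1) $x_2\ge1/2$ or $2y_1+y_2\le3$;*
- *(F2) $x_2\le x_1+1/2$ or $y_1+2x_2\le3$.*

*Then a frozen state can be reached with at most one binary random choice.*

*Proof.* The remaining execution keeps light load 0. Raise the probability that execution 1 moves from 0 to 1, and then do the same for execution 2. Stop when $\mathbb Ex=1/2$. Let $X_1,X_2$ be the resulting light loads, and let $t,g$ refer to the new state.

We may assume that $t>2$. By (3), we may also assume that both $X_i$ exceed $g$ with positive probability. We must show that
$$\mathbb E\min(X_1,g)+\mathbb E\min(X_2,g)\ge3g/2.$$
The $i$-th term is at least $g/2$ if $x_i\ge g/2$. The same holds if $\mathbb EX_i\ge y_i/2$, because $\min(X_i,g)\ge gX_i/y_i$.

If execution 1 moves surely, the first term is $g$. Since $\mathbb EX_2=3/2-y_1$, condition (F1) makes the second term at least $g/2$.

Otherwise execution 2 stays, the second term is $g$, and we may assume that $x_1<g/2$. If $x_2\le x_1+1/2$, then $y_1+2x_2<(3-g)/2+g+1\le3$. So (F2) gives $y_1+2x_2\le3$ in either case. This says that $\mathbb EX_1=3/2-x_2\ge y_1/2$. ∎

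### Step 3. The start of the algorithm

The algorithm chooses uniformly among three executions $Z$, $A$ and $B$. While the total size stays at most 1:

- $Z$ and $B$ put every item into bin 1;
- $A$ uses bin 1 if its load stays at most $1/2$, and bin 2 otherwise.

These states are safe by Property A.3, since $x^*\le1/2$. Execution $Z$ keeps using bin 1 until the critical item, with one exception in Step 6. The placement rules below concern non-critical items only. The critical item is handled by the safety of the current state.

Let $a$ be the first item that takes the total above 1, and let $s\le1$ be the total before it. The case $a>1$ is treated in Step 5. Here we assume that $a\le1$. Let $d\le d'$ be the loads of $A$ before $a$, so that $d+d'=s$.

We try to place $a$ and then select one bin of $A$ and one bin of $B$. The pair $(K_A,K_B)$ of their loads is *good* if:

- (G1) $|K_A-1|+|K_B-1|\le1/2$;
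- (G2) the light loads of $A$ and $B$ sum to at least $\frac32(s+a-1)$;
- (G3) one of these light loads is at least $1/2$, or $2\min(K_A,K_B)+\max(K_A,K_B)\le3$.

**Using a good pair.** Executions $A$ and $B$ put later items into their unselected bins. The sum of their light loads is
$$\sigma(t)=\min(K_A,t-K_A)+\min(K_B,t-K_B).$$
This function is concave and nondecreasing, and $\sigma(2)\ge3/2$ by (G1). While $\sigma(t)<3/2$, we therefore have $t<2$ and, by (G2), $\sigma(t)\ge\frac32(t-1)$. Since $x^*\le t/2$, Property A.3 applies.

At the first item that would give $\sigma(t)\ge3/2$, we freeze using Property A.5. If this item is $a$, the old light loads are at most $1/2$ and the new ones at most 1, so (F1) and (F2) hold. For a later item, the old light loads differ by at most $|K_A-K_B|\le1/2$. Thus (F2) holds for both numberings of $A$ and $B$, and (G3) gives (F1) for one of them.

**Finding a good pair.** A pair is good whenever
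$$3/2\le K_A+K_B\le2\quad\text{and}\quad|K_A-K_B|\le1/2.\tag{4}$$
Indeed, (G1) and (G3) are immediate. Both loads are at least $1/2$, so the formula for $\sigma$ gives $\sigma(1)=2-K_A-K_B\ge0$. Concavity then gives (G2). We distinguish three cases.

*Case $a\le1/2$.* Consider the pairs $(d',s)$, $(d'+a,s)$ and $(d'+a,s+a)$. In each, the two loads differ by at most $1/2$. Their sums increase in steps of $a\le 1/2$. The first sum is at most 2, and the last is at least $\frac32s+2a>\frac32$. So one of the pairs satisfies (4).

*Case $a>1/2$ and $d+a>1$.* Here $d>0$, so the rule of $A$ implies $s>1/2$. Take the pair $(d+a,a)$. The left side of (G1) is $d\le1/2$. The light loads are $d'\ge s/2$ and $\min(s,a)>1/2$, which gives (G3). Condition (G2) follows from $s+a-1\le\min(s,a)$.

*Case $a>1/2$ and $d+a\le1$.* The loads $\max(d',d+a)$ and $\max(s,a)$ lie in $(1/2,1]$. They satisfy (4) unless
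$$\max(d',d+a)+\max(s,a)<3/2.\tag{5}$$
Suppose that (5) holds and $d'\le1/2$. Take the pair $(d+a,s+a)$. The left side of (G1) is $d'$, and the light loads are $d'$ and 0. By (5), $2(d+a)+(s+a)\le3$. This inequality gives (G3) and is equivalent to (G2).

It remains to treat the last case when (5) holds and $d'>1/2$.

### Step 4. Two medium items

Here $d'$ is the load of bin 2 of $A$. Every item in that bin exceeds $1/2-d$. By (5), $d'+2d=s+d<3/2-a<1$, so the bin contains a single item. Let $p\le q$ be the sizes $d'$ and $a$ in sorted order, and put $h=p+q$. By (5),
$$1/2<p\le q,\qquad 2q+d<3/2.$$

Besides $Z$, we use two types of executions.

- **Type $T$** is obtained from $A$. It puts $p$ and $q$ together, and all later items into the other bin. Its light load is $x_T=\min(h,t-h)$.
- **Type $G$** is obtained from $A$ or $B$. It separates $p$ and $q$, and puts each later item into its current light bin. Its light load $x_G$ exceeds $1/2$.

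If $q\le2/3$, let $A$ have type $T$ and $B$ have type $G$. The probabilities of $T$ and $G$ are then $(\tau,\mu)=(1/3,1/3)$.

If $q>2/3$, executions $Z$ and $A$ make random choices that divide the probability into two groups:

| | $Z$ | type $T$ | type $G$ |
|---|---|---|---|
| First group | $2/9$ | $1/9$ (from $A$) | $1/3$ (from $B$) |
| Second group | $1/9$ | $1/18$ (from $A$) | $1/6$ (from $A$) |

Each group is run and analysed separately, with conditional probabilities. In both, $Z$ has probability $1/3$ and $(\tau,\mu)=(1/6,1/2)$.

**Safety.** Just after $a$, we have $t<3/2$ and hence $\mathbb Ex<1/2$. Put $\xi=\min(x^*,1)$. We show that these rules always give
$$\mathbb Ex\ge\xi-1/2.\tag{6}$$
As long as $\mathbb Ex<1/2$, this forces $\xi=x^*$, and Property A.3 applies.

We first prove that one of the following holds:
$$\text{(i) } x_G\ge\xi-\tfrac{1-p}2,\qquad\qquad\text{(ii) } x_G\ge q\ \text{ and }\ x_T\ge\xi.$$
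Since $t\ge2\xi$, alternative (i) holds if the loads of $G$ differ by at most $1-p$. Initially they differ by at most $q+d-p<1-p$.

If they differ by more, the heavy bin has received an item after $a$. Let $c$ be the last such item. It was put into the light bin of that moment, so $x_G\ge q$ and $x_G\ge(t-c)/2$. In every packing two of the items $p,q,c$ share a bin, so $x^*\le t-h$ or $x^*\le t-p-c$. The first inequality gives (ii). The second gives $x_G\ge(\xi+p)/2$, and hence (i).

In case (i), use $x_T\ge2\xi-h$, $\mu+2\tau\le1$ and $\xi\le1$ to obtain
$$\mathbb Ex-\xi\ge\mu\,\frac{1+p}2+\tau(2-p-q)-1.$$
For $\mu=1/3$, this is at least $-1/2$ because $p+2q\le2$. For $\mu=1/2$, the same follows from $2q\le1+p$.

In case (ii), $\mathbb Ex-\xi\ge\mu q+\tau-1\ge-1/2$, using $q>1/2$ and $q>2/3$ respectively. This proves (6).

**Freezing.** Consider the first item that would give $\mathbb Ex\ge1/2$.

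If $\mu=1/3$, apply Property A.5 with $T$ as execution 1. Condition (F1) holds because $x_G>1/2$. Before the item, $x_T<1$, so $x_T=t-h\ge2x_G-h$. If $x_G>x_T+1/2$, it follows that $x_G<h-1/2$. Then $y_1+2x_G<3h-1\le3$, which proves (F2).

If $\mu=1/2$, use the same procedure: raise the probability that $T$ moves, and then that $G$ moves, until $\mathbb Ex=1/2$. We may assume that the new total satisfies $t>2$.

- If $T$ does not move surely, then $G$ stays. Either $x_G\ge g$, which gives (2), or $\mathbb P(x>g)\le1/6$, which gives (3).
- If $T$ moves surely, its light load exceeds $1/2$, since $h<3/2$. Thus $x\ge1/2$ except in $Z$, and $\mathbb E(x-1/2)^+=1/6$. For $g\le1/2$, condition (2) is immediate. For $g>1/2$, convexity on $[1/2,t/2]$ gives $(x-g)^+\le2(t/2-g)(x-1/2)^+$. Taking expectations gives (3).

### Step 5. One large item

Now suppose that $a>1$. Executions $Z$ and $A$ put $a$ into bin 1, and $B$ puts it into bin 2. All three then continue their initial rules, ignoring the size of $a$.

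Let $s$ now denote the current total without $a$. Let $z$ be the load of bin 1 of $A$ without $a$. Then $z\le1/2$, and $z=s$ whenever $s\le1/2$.

While $s\le1$, the light loads are $0$, $s-z$ and $s$, and $x^*=s$. Since $s+z\le3/2$,
$$\mathbb Ex=\frac{2s-z}3\ge s-\frac12.$$
So the state is safe while $2s-z<3/2$. Suppose that an item, possibly $a$ itself, would give $2s-z\ge3/2$ with $s\le1$. Then Property A.5 applies, since the old light loads of $A$ and $B$ differ by at most $1/2$ and the new ones are at most 1.

Otherwise, consider the first item $c$ with $s+c>1$, and keep $s$ and $z$ at their values before $c$. By separating $c$ from $a$, executions $A$ and $B$ can move to
$$y_A=\min(s-z+c,a+z)>\tfrac12,\qquad y_B=\min(s+c,a)>1.$$
Condition (F2) holds for both numberings. If (F1) holds for one of them, we freeze.

In the remaining case $s<1/2$, so $z=s$. The loads $y_A,y_B$, in sorted order, are then
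$$\ell=\min(a,c),\qquad y=\min\big(\ell+s,\max(a,c)\big),$$
and they satisfy $2\ell+y>3$.

### Step 6. Two large items

Define $\gamma$ by $\ell+y=2+2\gamma$. The last relations of Step 5 give
$$\gamma>0,\qquad\ell>1-s/3,\qquad y-\ell\le s<1/2,\qquad a+c\ge2+2\gamma.$$
If $\gamma\ge1/4$, every execution puts $c$ with $a$ and closes that bin. Its load is in $[5/2,3)$, so we are done. Assume that $\gamma<1/4$, and put
$$\delta=\frac{\gamma+s/6}{1+2\gamma+s},\qquad\pi=\frac12-\delta,\qquad\nu=\frac1{12}-\frac\delta2,\qquad w=\frac5{12}+\frac\delta2.$$
Then $0<\delta<1/6$. It follows that $1/3<\pi<1/2$, $\nu>0$, $w\ge3\delta$ and $w\ge(1-\pi)/2$.

Executions $A$ and $B$ choose at random whether to place $a$ and $c$ *apart* or *together*. Some executions of $B$ are also designated as *collectors*. The unconditional probabilities are:

| Executions | Probability | Light load |
|---|---|---|
| apart (from $A$ and $B$) | $\pi/2$ each | $\ell$ and $y$, in some order |
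| together, collectors (from $B$) | $\delta$ | $s$ |
| together (rest of $B$) | $\nu$ | $s$ |
| together ($Z$ and rest of $A$) | $w$ | $0$ |

Collectors put later items of size at most $1/2$ into their light bin. All other later placements use the heavy bin. Let $S\ge s$ be the light load of the collectors. These rules are followed as long as $S\le1/2$.

Put $\beta=\nu s+\delta S$, the contribution of the together executions to $\mathbb Ex$. The choice of $\delta$ gives
$$\mathbb Ex=\pi(1+\gamma)+\beta=\tfrac12-\delta\big(\tfrac12-S\big).\tag{7}$$

**Freezing.** Suppose that an item $c'\le1/2$ would make $S$ exceed $1/2$. With unconditional probability $\delta(1/2-S)/c'<\delta$, execution $Z$ puts it into its empty bin. Every other execution, collectors included, uses its heavy bin.

Now $\mathbb Ex=1/2$ and $\mathbb P(x=0)\ge w-\delta\ge1/3$. Moreover,
$$\mathbb E\min(x,\tfrac12)\ge\tfrac\pi2+\delta S+\delta\big(\tfrac12-S\big)=\tfrac14.$$
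Since $g<1/2$, this implies (2), and the state is frozen.

**Safety before freezing.** We first establish
$$(1-\pi)g+\beta+\pi(t/2-1-\gamma)\le1/2.\tag{8}$$
The left side decreases with $t$, and $t\ge2+2\gamma+S$. At this lower value of $t$ it equals
$$\tfrac12-\gamma+\delta(1-2\gamma)-\tfrac S4-\tfrac{\delta S}2+\nu s\;\le\;\tfrac12-\big(\gamma+\tfrac s6\big)+\delta\;\le\;\tfrac12.$$

Let the critical item arrive, and put $r=\min(u,t-u)$. Note that $S\le1/2<\ell\le y\le t/2$.

*Case 1: $r\le S$.* We have $\mathbb P(x\ge S)\ge\pi+\delta=1/2$. So (1) gives expected excess $\mathbb E|x-r|\le\mathbb Ex\le1/2$.

*Case 2: $r\ge\ell$.* The apart executions take excess $|x-r|$. Its conditional mean is $\max(r,y)-1-\gamma\le t/2-1-\gamma$. The together executions take $g+x$, and (8) applies.

*Case 3: $S<r=u<\ell$.* The apart executions take excess $x-u$, with conditional mean $1+\gamma-u$. There are three subcases.

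(a) Suppose that $u>1$. Since $b+\ell>3$, items $a$ and $c$ share the offline bin without $b$. The together executions put $b$ into their light bin and use Property A.1 with $e=1/2$ and $n=b$. The apart executions have mean excess at most $\gamma<1/2$.

(b) Suppose that some item received after $c$ has size in $(1/2,u]$. The together executions close their heavy bin, with excess at most $1/2-2\gamma$. The apart executions have mean excess at most $1/2+\gamma$. This suffices because $\pi<1/2$.

(c) Otherwise $u\le1$, and all earlier items in the offline bin of $b$ are counted in $S$. If every execution took excess $|x-u|$, then by (7) the expectation would be
$$\mathbb Ex+2\delta u-2\beta\le\tfrac12+\delta\big(2u-\tfrac12-S\big).$$
Instead, the executions with $x=0$ put $b$ into their empty bin. They use Property A.1 with $e=\max(S,u/2)$ and $n=t-S$. This saves at least
$$w\min(u-S,u/2)\ge3\delta\min(u-S,u/2)\ge\delta\big(2u-\tfrac12-S\big),$$
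where the last inequality uses $S\le1/2$ and $u\le1$.

*Case 4: $S<r=t-u<\ell$.* Here $b=g+r$. The apart executions put $b$ into their heavy bin. Their mean packing then has loads $1+\gamma$ and $2+r-\gamma<3$. Their light loads are within $1/4$ of $1+\gamma$, so Property A.2 applies to them for every $e\ge1/4$. Put $\lambda=\max(0,1-\ell)\le s/3$. There are two subcases.

(a) Suppose that $b>1+\lambda$. Any two of $a,b,c$ total more than 2, and all three total more than 3. So one offline bin holds more than 2, and the other holds at least $n=\min(\ell,b)$.

The together executions put $b$ into their light bin. Their light loads lie in $[0,1/2]$, with conditional mean $\beta/(1-\pi)$. By Properties A.1 and A.2, their mean excess is at most
$$e=\max\Big(\frac12,\ \frac\beta{1-\pi}+b-\ell\Big).$$
If $e=1/2$, the same properties give mean excess at most $1/2$ for the apart executions, since $1+\gamma\le n+1/2$.

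If $e>1/2$, the apart executions close the bin containing $b$. The expected excess is then at most
$$(1-\pi)(g+r-\ell)+\beta+\pi(1+\gamma-r)\le(1-\pi)g+\beta+\pi(1+\gamma-\ell),$$
because $r<\ell$ and $\pi<1/2$. Since $1+\gamma-\ell=y-1-\gamma\le t/2-1-\gamma$, inequality (8) applies.

(b) Suppose that $b\le1+\lambda$. The together executions take excess $\min(r,g)$ if $x=0$, and $r-x$ otherwise. Since $w\ge(1-\pi)/2$, they contribute at most $(1-\pi)b/2-\beta$ to the expectation.

Some offline bin contains two of $a,b,c$. As $b\le\max(1,2-\ell)\le\max(a,c)$, that bin holds at least $\ell+b$. Write $\ell+b=3-2e_0$. Since $\ell+b\le9/4$, we have $e_0>1/4$.

The other offline bin holds at least $\min(\ell,b)$, unless $a,b,c$ are all in the first one. In that event $b\le1-2\gamma$, and the other bin holds at least $t+b-3=r>S$. It then contains an item not counted in $S$, which is larger than $1/2$. So the other offline bin always holds at least
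$$n=\begin{cases}\min(\ell,b)&\text{if }b>1-2\gamma,\\ \min(1/2,b)&\text{otherwise.}\end{cases}$$

By Properties A.1 and A.2, the apart executions have mean excess at most $e=\max(e_0,1+\gamma-n)$. The expected excess is thus at most
$$\Phi=\pi e+(1-\pi)b/2-\beta.$$
Since $1+\gamma-\ell<e_0$, there are three possibilities.

- If $e=e_0$, then $\Phi=\pi(3-\ell)/2+\delta b-\beta\le\frac12+\lambda(\frac14+\frac\delta2)-\beta$. This is at most $1/2$, because $\beta\ge(\frac1{12}+\frac\delta2)s$ and $s\ge3\lambda$.
- If $e=1+\gamma-b$, then $\Phi\le\pi(1+\gamma)\le1/2$, by $\pi>1/3$ and (7).
- If $e=1/2+\gamma$ and $b\le1-2\gamma$, then $\Phi\le\pi(\frac12+\gamma)+(1-\pi)(\frac12-\gamma)\le1/2$.

All states of Step 6 are therefore safe.

### Step 7. The width

The initial choice has three outcomes. Each freezing operation uses at most one binary choice, after which there is no further random choice.

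In Step 4, an execution makes one choice with at most three outcomes before freezing. In Step 6, each of $Z$, $A$ and $B$ makes at most one choice, with at most three outcomes. There are no other random choices, so the width is at most $3\cdot3\cdot2=18$.

The expected excess is at most $1/2$ on every instance. Dividing all sizes by 3 gives stretching factor $7/6$. ∎
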